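\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for Distributed Nash Equilibrium Seeking
via Inexact ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the inexact-ADMM algorithm of Salehisadaghiani and Pavel
for Nash equilibrium seeking over a communication graph. We give a short,
self-contained proof of their convergence theorem, with the same assumptions
and the same range of parameters. The copies of one player's action are
updated by minimizing a single quadratic function. Comparing the minimizer
with a constant vector gives one inequality, from which consensus, optimality
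and convergence all follow. No duality theory, operator-splitting theorem or
limit of Lagrange multipliers is needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Distributed optimization and distributed Nash equilibrium (NE) seeking share
a basic device: every agent keeps a copy of the decision vector, and
neighbors communicate until their copies agree. In optimization the agents
minimize one objective $\sum_i f_i(x)$ together. In a game, agent $i$
controls only the coordinate $x_i$ and cares only about a private cost.

\cite{SP} adapted the \emph{alternating direction method of multipliers}
(ADMM) from the first setting to the second. They proved that their algorithm
converges with constant parameters when the game map is cocoercive. Their
proof follows all copies and all edge multipliers at once, and compares them
with a solution of a KKT system. Our aim is to prove the same theorem more
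simply. Three observations make this possible:
\begin{itemize}
\item The cocoercivity assumption allows the actions to be treated one at a
time.
\item At each iteration, the copies of one action jointly minimize a
quadratic function. Evaluating this function at a constant vector produces
both the Lyapunov function and the inequality that it satisfies.
\item That inequality holds at every feasible action, and not just at
equilibrium. Hence it also identifies the limit.
\end{itemize}

\emph{\textbf{Related Works.}} The closest work is the proof in \cite{SP},
whose algorithm builds on the inexact consensus ADMM of \cite{CHW}. Variants
for strongly monotone games are analyzed by \cite{SSP} and, with shared
constraints and relaxation, by \cite{JSX}. Their hypotheses and parameter
conditions differ from those considered here. Algorithms of this type can
also be studied as preconditioned forward--backward iterations; see
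\cite{Condat,Vu} and, for games, \cite{Pavel}. That approach requires
verifying the properties of the operators and the preconditioner, and then
invoking a general convergence theorem.

Our ingredients have precedents. Multipliers are replaced by running sums of
the iterates in \cite{EXTRA} and \cite{MO}. The use of the signless Laplacian
as a proximal term that makes an augmented Lagrangian separable appears in
\cite{HHZ}. Our comparison of a minimizer with a test point is the quadratic
case of the three-point inequality of \cite{CT}, and subtracting the Lyapunov
functions of two solutions is the device of \cite{Opial}. The Lyapunov
function itself is one coordinate of that in \cite{SP}, with the reference
multiplier set to zero as in \cite{JSX}, and the square in
\eqref{square} below is completed as in \cite{SP}. Finally, monotonicity of
the game map on the space of estimates is known to be restrictive
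\citep{Pavel}. To our recollection, the fact that it decouples the partial
gradients appears in \cite{BG}; we claim no novelty for it.

\emph{\textbf{Contributions.}} First, we reduce the proof of the theorem to
the single inequality \eqref{key}, and use only elementary calculus and
compactness. Second, we make two points in the statement precise: the
equilibrium need not be unique, and the estimates may leave the action set.
The proof covers both situations.

Section~2 describes the game and the assumptions, and Section~3 recalls the
algorithm. Section~4 contains the proof. Section~5 compares it with the
earlier arguments, and Section~6 concludes.

\section{Problem Statement}

Let $V=\{1,\ldots,N\}$, $N\geq2$, be the set of players. We keep the notation
of \cite{SP}:
\begin{itemize}
\item $\Omega_i\subset\mathbb{R}$: the actions available to player $i$, with
$\Omega=\prod_{i\in V}\Omega_i$,
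\item $J_i:\Omega\to\mathbb{R}$: the cost of player $i$, with partial
derivative $\nabla_iJ_i$ in $x_i$,
\item $x^i=(x_i^i,x_{-i}^i)$: the copy of the action profile held by player
$i$, whose entry $x_i^i$ is that player's actual action,
\item $\underline{x}=(x^1,\ldots,x^N)$: the list of all copies, with action
profile $x=[x_i^i]_{i\in V}$.
\end{itemize}

\begin{definition}
A profile $x^*\in\Omega$ is an NE if, for each $i\in V$, the action $x_i^*$
minimizes $J_i(\cdot,x_{-i}^*)$ over $\Omega_i$.
\end{definition}

The players communicate over an undirected graph $G_C(V,E)$, with neighbor
sets $N_i$, adjacency matrix $A$, degree matrix $D$ and Laplacian $L=D-A$.
We write $\|z\|_P^2=z^TPz$, $\one$ for the all-ones vector and $e_i$ for the
$i$th unit vector. Since
\[
\|z\|_{D\pm A}^2=\sum_{\{i,j\}\in E}(z_i\pm z_j)^2,
\]
both $D+A$ and $L$ are positive semidefinite, and $L\one=0$.

The assumptions are those of \cite{SP}.

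\begin{assumption}\label{A1}
The graph $G_C$ is connected.
\end{assumption}

\begin{assumption}\label{A2}
Each $\Omega_i$ is a non-empty compact interval. Each $J_i$ is continuous,
and is convex and continuously differentiable in $x_i$.
\end{assumption}

\begin{assumption}\label{A3}
There is $\sigma_F>0$ such that the game map
$F(\underline{x})=[\nabla_iJ_i(x^i)]_{i\in V}$ satisfies
\begin{equation}\label{coco}
(F(\underline{x})-F(\underline{y}))^T(x-y)
\geq\sigma_F\|F(\underline{x})-F(\underline{y})\|^2
\end{equation}
for all $\underline{x},\underline{y}\in\Omega^N$.
\end{assumption}

These assumptions have a one-dimensional form.

\begin{lemma}\label{scalar}
There are continuous functions $h_i:\Omega_i\to\mathbb{R}$ such that
$\nabla_iJ_i(x)=h_i(x_i)$ and, for $a,b\in\Omega_i$,
\begin{equation}\label{h}
(h_i(a)-h_i(b))(a-b)\geq\sigma_F(h_i(a)-h_i(b))^2.
\end{equation}
The set of NEs is the product of the non-empty sets
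\[
S_i=\{p\in\Omega_i:\ h_i(p)(t-p)\geq0\ \ \forall t\in\Omega_i\}.
\]
\end{lemma}

\emph{Proof.} Apply \eqref{coco} to lists that differ only in the $i$th copy.
If $x_i^i=y_i^i$, the left side vanishes, so
$\nabla_iJ_i(x^i)=\nabla_iJ_i(y^i)$. This defines $h_i$, and the choice
$x_i^i=a$, $y_i^i=b$ gives \eqref{h}. By Assumption~\ref{A2}, $h_i$ is
continuous and, for every $x_{-i}$, the set $S_i$ consists of the minimizers
of $J_i(\cdot,x_{-i})$ on the compact interval $\Omega_i$.
$\hfill\blacksquare$

\section{Distributed Inexact ADMM Algorithm}

The algorithm of \cite{SP} has parameters $c>0$ and $\beta_i>0$, $i\in V$.
Its edge multipliers $u^{ij},v^{ij}$ affect the copies only through
$w^i=\sum_{j\in N_i}(u^{ij}+v^{ji})$. As in Section~5 of that paper, we state
it in terms of $w^i$.

1- \textbf{\emph{Initialization Step:}} Player $i$ chooses any
$x^i(0)\in\Omega$ and sets $w^i(0)=0$.

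2- \textbf{\emph{Communication Step:}} At iteration $k\geq1$, player $i$
receives the neighbors' copies and computes
\begin{align}
w^i(k)={}&w^i(k-1)\nonumber\\
&+c\sum_{j\in N_i}\big(x^i(k-1)-x^j(k-1)\big),\label{dual}\\
x_{-i}^i(k)={}&\frac{1}{2|N_i|}\sum_{j\in N_i}
\big(x_{-i}^i(k-1)+x_{-i}^j(k-1)\big)\nonumber\\
&-\frac{w_{-i}^i(k)}{2c|N_i|}.\label{estimate}
\end{align}

3- \textbf{\emph{Action Update Step:}} Player $i$ sets
\begin{align}
x_i^i(k)={}&\arg\min_{t\in\Omega_i}
\Big\{\big(\nabla_iJ_i(x^i(k-1))+w_i^i(k)\big)t\nonumber\\
&+\frac{\beta_i}{2}\big(t-x_i^i(k-1)\big)^2\nonumber\\
&+c\sum_{j\in N_i}\Big(t-\frac{x_i^i(k-1)+x_i^j(k-1)}{2}\Big)^2\Big\}.
\label{action}
\end{align}

\begin{remark}\label{domain}
The actions stay feasible, but \eqref{estimate} contains no projection, so a
copy $x^i(k)$ can leave $\Omega$. The proof in \cite{SP} tacitly takes $F$ to
be defined, and \eqref{coco} to hold, at such points as well. We read the
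theorem in the same way. This excludes no game satisfying
Assumptions~\ref{A2} and~\ref{A3}. Indeed, the formula
$\nabla_iJ_i(x^i)=h_i(x_i^i)$ extends $F$ to all lists with feasible actions,
and summing \eqref{h} over $i$ gives \eqref{coco} there. By the argument of
Lemma~\ref{scalar}, no other extension satisfies \eqref{coco}. Projecting
$x^i$ onto $\Omega$ before evaluating the gradient gives the same value.
\end{remark}

\section{Convergence Proof}

The following is Theorem~1 of \cite{SP}.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1}--\ref{A3} hold, put $\beta_{\min}=\min_i\beta_i$,
and suppose that
\begin{equation}\label{condition}
\sigma_F>\frac{1}{2(\beta_{\min}+c\lambda_{\min}(D+A))}.
\end{equation}
Then there is an NE $x^*$ such that the iterates of
\eqref{dual}--\eqref{action} satisfy $x^i(k)\to x^*$ for every $i\in V$.
\end{theorem}

\emph{Proof.} Fix a player $\ell$, and write $h=h_\ell$ and $S=S_\ell$.
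Denote this player's action, its $N$ copies and their running sum by
\[
a_k=x_\ell^\ell(k),\quad z(k)=[x_\ell^i(k)]_{i\in V},\quad
s(k)=\sum_{r=0}^kz(r).
\]
By Lemma~\ref{scalar}, it suffices to show that $z(k)\to q\one$ for some
$q\in S$. Put $M=\beta_\ell e_\ell e_\ell^T+c(D+A)$ and
\[
W_k(t)=\|z(k)-t\one\|_M^2+c\|s(k)\|_L^2\ \geq0.
\]

\emph{Step 1: the basic inequality.} We claim that $z(k)$ minimizes
\[
Q(z)=2h(a_{k-1})z_\ell+\|z-z(k-1)\|_M^2+c\|z+s(k-1)\|_L^2
\]
over $\{z\in\mathbb{R}^N:z_\ell\in\Omega_\ell\}$. The matrix
$M+cL=\beta_\ell e_\ell e_\ell^T+2cD$ is diagonal with positive diagonal
entries, so $Q$ can be minimized one coordinate at a time. By \eqref{dual},
the $i$th entry of $cLs(k-1)$ is $w_\ell^i(k)$. For $i\neq\ell$ we therefore
have
\[
\frac12\frac{\partial Q}{\partial z_i}
=w_\ell^i(k)+c\sum_{j\in N_i}\big(2z_i-z_i(k-1)-z_j(k-1)\big),
\]
which vanishes at the value given by \eqref{estimate}. For $i=\ell$ the right
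side gains the term $h(a_{k-1})+\beta_\ell(z_\ell-a_{k-1})$, and becomes the
derivative of the objective in \eqref{action}. This proves the claim.

For feasible $z$ we have $\nabla Q(z(k))^T(z-z(k))\geq0$, so Taylor's formula
gives
\[
Q(z)\geq Q(z(k))+\|z-z(k)\|_{M+cL}^2.
\]
Take $z=t\one$ with $t\in\Omega_\ell$. Since $L\one=0$, the left side is
$2h(a_{k-1})t+W_{k-1}(t)$. Using $z(k)+s(k-1)=s(k)$ on the right, we obtain
\begin{align}
W_{k-1}(t)-W_k(t)\geq{}&2h(a_{k-1})(a_k-t)+c\|z(k)\|_L^2\nonumber\\
&+\|z(k)-z(k-1)\|_M^2.\label{key}
\end{align}

\emph{Step 2: consensus.} Let $p\in S$, $\delta_k=a_k-a_{k-1}$ and
$\eta=h(a_{k-1})-h(p)$. The definition of $S$ and \eqref{h} give
\begin{align}
h(a_{k-1})(a_k-p)&\geq\eta(a_k-p)\nonumber\\
&\geq\sigma_F\eta^2+\eta\delta_k\geq-\frac{\delta_k^2}{4\sigma_F}.
\label{square}
\end{align}
The last term of \eqref{key} is at least
$(\beta_{\min}+c\lambda_{\min}(D+A))\delta_k^2$. By \eqref{condition}, there
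is thus a constant $\varepsilon>0$ such that
\[
W_{k-1}(p)-W_k(p)\geq\varepsilon\delta_k^2+c\|z(k)\|_L^2.
\]
Hence $W_k(p)$ converges for every $p\in S$, and both terms on the right tend
to zero. As $G_C$ is connected,
\begin{equation}\label{consensus}
a_k-a_{k-1}\to0,\qquad z(k)-a_k\one\to0.
\end{equation}

\emph{Step 3: the limit.} Fix $p\in S$ and let $\mu=\one^TM\one>0$. For any
$t\in\Omega_\ell$, the running sum cancels in the difference
\begin{align}
W_k(t)-W_k(p)&=(p-t)\one^TM\big(2z(k)-(p+t)\one\big)\nonumber\\
&=\mu(p-t)(2a_k-p-t)+o(1).\label{difference}
\end{align}
Since $W_k(p)$ converges and $a_k-a_{k-1}\to0$, it follows that the left side
of \eqref{key} tends to zero for every $t\in\Omega_\ell$. Drop the two
squares in \eqref{key} and pass to a subsequence: every cluster point $q$ of
$(a_k)$ satisfies $h(q)(q-t)\leq0$ for all $t\in\Omega_\ell$. That is,
$q\in S$.

If $S=\{p\}$, then $a_k\to p$ because $\Omega_\ell$ is compact. Otherwise,
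choose $t\in S\setminus\{p\}$ in \eqref{difference}. The left side converges
by Step~2, and therefore so does $a_k$. In both cases $a_k\to q$ for some
$q\in S$, and \eqref{consensus} gives $z(k)\to q\one$.
$\hfill\blacksquare$

\begin{remark}
Assumptions~\ref{A1}--\ref{A3} allow several equilibria, as the costs $J_i=0$
show, and the limit can then depend on the initial copies. When the NE is
unique, Theorem~\ref{main} gives convergence to it from every initialization.
\end{remark}

\begin{remark}
\cite{SP} note that they use \eqref{coco} only with $\underline{y}$ at
equilibrium. The proof above also works in that setting, without
Lemma~\ref{scalar}. Keep Assumptions~\ref{A1} and~\ref{A2}; the latter
guarantees that an NE exists \citep[Theorem~1]{Rosen}. Suppose that $F$ is
continuous on the lists with feasible actions, and that \eqref{coco} holds
there whenever $\underline{y}=(x^*,\ldots,x^*)$ for an NE $x^*$.

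Let $S$ be the set of $\ell$th coordinates of NEs. Replace $h(a_{k-1})$ by
$\nabla_\ell J_\ell(x^\ell(k-1))$ and, for $p=x_\ell^*$, replace $h(p)$ by
$\nabla_\ell J_\ell(x^*)$. Step~1 is unchanged. So is Step~2, because
$\eta(a_{k-1}-p)\geq\sigma_F\eta^2$ is \eqref{coco} for lists that differ
only in the $\ell$th copy. Now \eqref{consensus}, taken for all players,
gives $x^\ell(k-1)-x(k)\to0$. The limit in \eqref{key} then shows that every
cluster point of $x(k)$ is an NE. By compactness, every cluster point of
$(a_k)$ lies in $S$, and the last paragraph of the proof applies as written.
\end{remark}

\section{Comparison with Earlier Proofs}

The whole proof of Theorem~\ref{main} consists of Lemma~\ref{scalar} and the
three steps above. It dispenses with the following parts of the arguments in
\cite{SP} and \cite{JSX}.
\begin{itemize}
\item \emph{The KKT system of the consensus problem.} We use only the
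first-order condition for a minimum on an interval.
\item \emph{The assembly of the Lyapunov inequality.} Those proofs combine
separate relations for actions and estimates, and then reindex sums of edge
multipliers. Here \eqref{key} comes from one substitution, $z=t\one$.
\item \emph{Positive definiteness of the metric.} Those proofs need matrices
on the space of all copies to be positive definite, which takes a separate
argument when $D+A$ is singular. We use only the lower bound
$\|z\|_M^2\geq(\beta_{\min}+c\lambda_{\min}(D+A))z_\ell^2$. The term
$\|z(k)\|_L^2$ controls the other coordinates.
\item \emph{Limits of the multipliers.} Those proofs extract a convergent
subsequence of multipliers and identify its limit. Here their contribution
cancels in \eqref{difference}, and compactness is applied only to a sequence
in an interval.
\end{itemize}

\section{Conclusions}

We have given an elementary proof of the convergence theorem of \cite{SP},
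under its original assumptions and parameter condition. For each action, an
iteration of the algorithm is one quadratic minimization. Testing that
minimization against constant vectors yields consensus, identifies the
cluster points as equilibrium actions, and shows that there is only one such
point.

\end{document}
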